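# Identifying mixtures of linear dependences without an index variable: a Darmois–Skitovich theorem under a Laplace transform condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of linear dependences are usually observed without the index variable that assigns observations to components. We ask when the joint distribution determines the components if no parametric family is assumed. Each component is an invertible linear image of $d\ge2$ independent atomless sources, with its own directions and source laws. The number of components is finite and unknown. We assume that no two components have the same set of directions, and that the mixture has a finite Laplace transform on some open set. We prove that uniqueness can then fail only through sources whose Laplace transforms are ratios of theta series. If a component has at most one such source, its directions are identified. If it has none, so are its weight and its law. Both counts are sharp. When no such source is present and a moment of order above two is finite, the generalized Pearson correlation square defined by the hidden index can be estimated consistently from unlabeled data. The proof uses differential Galois theory to analyze a functional equation involving arbitrarily many coordinate systems.

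## 1 Introduction

Two genes may follow one linear relationship in one tissue and a different one in another. Li, Tong, and Bickel (2018) summarize such data by the generalized Pearson correlation square
$$\rho^2_{\mathcal{GS}}=\sum_{k=1}^K \Pr(Z=k)\,\mathrm{corr}^2(X,Y\mid Z=k),$$
where $Z$ indexes the relationships. When $Z$ is hidden, they replace it with a $K$-lines clustering. They point out that the resulting statistic has a different target, and that recovering $\rho^2_{\mathcal{GS}}$ would call for a specific mixture model. This leaves open how much of a model is needed.

A toy example shows the difficulty. Let $X$ and $Y$ be independent standard exponential variables. Given $X<Y$, the difference $Y-X$ is independent of $X$, so $Y$ follows an exact linear regression on $X$. The symmetric statement holds given $Y<X$. One distribution is thus both a single population with $\rho^2_{\mathcal{GS}}=0$ and a mixture of two linear dependences with $\rho^2_{\mathcal{GS}}=1/5$. No Gaussian variable is involved.

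Earlier identifiability results are mainly of two types. The first concerns a single population. By the theorem of Darmois (1953) and Skitovich (1954), the directions of independent sources are identified when at most one source is Gaussian (Comon, 1994). The second concerns mixtures with a known coordinate structure. Mixtures of product laws in common coordinates generally need at least three variables (Hall and Zhou, 2003; Allman et al., 2009). Results for mixtures of regressions require a designated response (Hunter and Young, 2012; Kitamura and Laage, 2018).

Giving each component its own unknown directions treats the variables symmetrically. This is the mixture of independent component models of Lee et al. (2000). Related models are used for causal discovery in heterogeneous populations (Shimizu and Hyvärinen, 2008; Hu et al., 2018). Zhu and Hunter (2019) developed the nonparametric version and left its identifiability open.

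We study this model for atomless sources, pairwise different sets of directions, and a mixture whose Laplace transform is finite on some open set. Under these assumptions we answer three questions.

- **Which sources can destroy identifiability?** Only those whose Laplace transforms are ratios of theta series, which we call *exceptional*. The class is the same for every dimension $d\ge2$, every number of components, and every configuration of directions.
- **Can a mixture of regressions of $Y$ on $X$ also be a mixture of regressions of $X$ on $Y$?** It cannot if some component has a nonzero slope and a nonexceptional source.
- **Can $\rho^2_{\mathcal{GS}}$ be estimated without $Z$ or $K$?** It can if no source is exceptional and a moment of order above two is finite.

The link between addition formulas and theta functions is classical; see Barsotti (1970) and Buchstaber and Krichever (1996). The closest line of work studies $f(x+y)h(x-y)=\sum_j\varphi_j(x)\psi_j(y)$ (Rochberg and Rubel, 1992; Bykovskii, 2016; Illarionov and Romanov, 2018). That equation involves two coordinate systems in the plane. Mixtures lead to arbitrarily many coordinate systems in $\mathbb C^d$, which may share axes, and most of our proof deals with that difficulty.

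Section 2 states the identifiability results. Section 3 treats estimation, Section 4 gives examples showing sharpness, and Section 5 discusses limitations. The Supplementary Material contains all proofs.

## 2 Population-level identifiability

### 2.1 Mixtures of linear dependences

**Definition 2.1.** A *component* on $\mathbb R^d$ is the law of $S_1a_1+\dots+S_da_d$, where $a_1,\dots,a_d$ is a basis and the real *sources* $S_1,\dots,S_d$ are independent. Its *frame* is the unordered set of lines $\{\mathbb Ra_1,\dots,\mathbb Ra_d\}$. A *representation* of a law $P$ is a finite decomposition $P=\sum_{k=1}^Kp_kP_k$ into components with specified frames and weights $p_k>0$. It is *reduced* if the frames are pairwise different.

Different frames may share up to $d-1$ lines. For $d=2$, the first source may be read as the position along a line and the second as the noise.

### 2.2 Exceptional sources

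**Definition 2.2.** A *theta series* is a finite sum of functions of the form
$$t\mapsto\sum_{n\in\mathbb Z^g}p(t,n)\,e^{q(t,n)},\qquad g\ge0 .$$
Here $p$ and $q$ are complex polynomials, $\deg q\le2$, and the quadratic part of $\operatorname{Re}q(0,n)$ is negative definite. Theta series form a ring of entire functions. Let $\mathcal R$ be its field of fractions. The law of $S$ is *exceptional* if $\mathbb Ee^{tS}$ is finite on some open interval and agrees there with an element of $\mathcal R$.

The exceptional laws lie in a countable union of finite-dimensional families. They include the Gaussian, exponential, Laplace and uniform laws.

Every element of $\mathcal R$ is meromorphic on $\mathbb C$, which gives a simple test. Inverse Gaussian laws and gamma laws with noninteger shape are nonexceptional, because their transforms have branch points. So is every law on $[0,\infty)$ without an exponential moment, such as the lognormal and Pareto laws.

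### 2.3 Main results

**Theorem 2.1.** *Let $d\ge2$. Suppose that $P$ gives zero mass to every hyperplane, and that $\int e^{\langle\xi,x\rangle}P(dx)<\infty$ for all $\xi$ in some nonempty open set. Consider one component of a reduced representation of $P$.*

*(a) If at most one of its sources is exceptional, its frame occurs in every representation of $P$.*

*(b) If none of its sources is exceptional, the component occurs, with the same frame and weight, in every reduced representation of $P$.*

*In particular, a reduced representation with no exceptional source is the only reduced representation of $P$, up to relabeling.*

**Remark 1.**

1. The hyperplane condition is equivalent to all sources being atomless. Densities are not required.
2. The open set need not contain the origin. The transform condition therefore holds for all nonnegative data, however heavy the tails.
3. The competing representation may have any finite number of components and arbitrary sources.

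**Corollary 2.2.** *Let the law of $(X,Y)$ satisfy the two conditions of Theorem 2.1. Suppose that, given $Z=k$, we have $Y=b_kX+\varepsilon_k$ with $\varepsilon_k$ independent of $X$, where $b_1,\dots,b_K$ are distinct. Suppose that in some class $b_k\neq0$ and at least one of $X,\varepsilon_k$ is nonexceptional. Then $(X,Y)$ is not a finite mixture of linear regressions of $X$ on $Y$ with independent errors.*

The $K$-lines method measures deviations perpendicular to each line. In that geometry the transform condition can be dropped.

**Theorem 2.3.** *Let $d=2$, and allow only frames consisting of two perpendicular lines, in all representations. Then the conclusions of Theorem 2.1 hold for every $P$ that gives zero mass to all lines.*

### 2.4 The functional equation

In the transform domain, a *direction* is a nonzero linear form $\ell$ on $\mathbb C^d$, with one fixed representative per proportionality class. A *frame* is a basis of directions. Fix a ball in $\mathbb C^d$, and let $\mathcal M(\ell)$ be the field of meromorphic functions on it that depend only on $\ell$. Let $\mathcal P\subset\mathcal R$ be the ring of exponential polynomials $\sum_jp_j(t)e^{\lambda_jt}$. Tensor products are over $\mathbb C$.

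**Theorem 2.4.** *Let $d\ge2$, and let $e$ range over finitely many different frames. Suppose that $F_e\in\bigotimes_{\ell\in e}\mathcal M(\ell)$ and that, as functions on the ball,*
$$\sum_eF_e=0.\tag{1}$$
*Then, for every $e$ and every $\ell_0\in e$, the image of $F_e$ in*
$$\big(\mathcal M(\ell_0)/\mathcal P\big)\otimes\bigotimes_{\ell\in e\setminus\{\ell_0\}}\big(\mathcal M(\ell)/\mathcal R\big)$$
*is zero.*

For example, if $F_e$ is a single product with no factor in $\mathcal P$, then at least two of its factors are ratios of theta series.

## 3 Sample-level estimation without an index variable

Let $P_n$ be the empirical law of $n\ge2$ independent observations from $P$, and let $W_2$ be the quadratic Wasserstein distance.

**Definition 3.1.** Let $\widehat K$ be the least $k$ such that some law with a $k$-component representation lies within $W_2$-distance $1/\log n$ of $P_n$. Choose any such representation $\sum_k\widehat p_k\widehat P_k$. For $d=2$, put $\widehat R^2=\sum_k\widehat p_k\widehat\rho_k^{\,2}$, where $\widehat\rho_k$ is the correlation of $\widehat P_k$, or zero if that is undefined.

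Point masses are components, so $\widehat K\le n$.

**Theorem 3.1.** *Let $P$ satisfy the conditions of Theorem 2.1 and have a finite moment of some order above two. Suppose that it has a reduced $K$-component representation with no exceptional source. Then $\Pr(\widehat K=K)\to1$. After relabeling, the fitted weights, frames and components converge in probability to the true ones, the components in $W_2$. For $d=2$, $\widehat R^2\to\rho^2_{\mathcal{GS}}$ in probability.*

For a nonmeasurable choice of fit, convergence is in outer probability.

## 4 Examples

The examples are bivariate. They extend to $d>2$ by appending independent nonexceptional coordinates.

**Two exceptional sources can hide a frame.** The exponential example in Section 1 represents a product law without using the coordinate frame. So "at most one" in Theorem 2.1(a) cannot be relaxed. The transform is $1/(1-t)$, so ratios are needed in Definition 2.2.

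**One exceptional source can hide a weight.** Let $\nu$ be standard Gaussian and let $\mu$ be a gamma law with noninteger shape. Then
$$\tfrac12(\mu+\nu)\otimes\nu=\tfrac12\,\mu\otimes\nu+\tfrac12\,\nu\otimes\nu .$$
The last component can be given a rotated frame, making both sides reduced. So "none" in Theorem 2.1(b) cannot be relaxed.

**Theta series occur for every $g$.** Let $N$ have probabilities proportional to $e^{-q(n)}$ on $\mathbb Z^g$, where $q$ is a positive definite quadratic form. Put $X=\langle v,N\rangle+\varepsilon$, with $\varepsilon$ an independent standard Gaussian variable. Then
$$\mathbb Ee^{tX}\propto e^{t^2/2}\sum_ne^{t\langle v,n\rangle-q(n)}.$$
Let $(Y,N')$ be an independent copy of $(X,N)$. We have $2q(n)+2q(n')=q(n+n')+q(n-n')$, and $(n+n',n-n')$ ranges over all pairs congruent modulo $2$. Hence $X+Y$ and $X-Y$ are independent given $N+N'$ modulo $2$. The product law of $(X,Y)$ is therefore a mixture of $2^g$ components in the diagonal frame.

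## 5 Discussions

Under the conditions of Theorem 2.1, independence within components can replace a parametric model. Ratios of theta series take the role that Gaussian laws have in a single population.

Several questions remain. We do not claim that every exceptional law takes part in a counterexample. We remove the transform condition only for perpendicular frames in the plane. Components with the same frame are not separated, and in the plane they generally cannot be (Hall and Zhou, 2003). Finally, Theorem 3.1 gives neither a convergence rate nor an efficient algorithm.

# Supplementary Material

## S1 Proofs

The main task is Theorem 2.4. We first show that the relevant factors in (1) satisfy linear differential equations over a field built from algebraic groups. We then show that their Galois groups are tori, and recognize the relevant eigenvectors as theta functions.

### S1.1 Notation and cited results

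We may replace the ball by a smaller one, not necessarily concentric, finitely many times. Membership in the function classes below passes back to the original ball by analytic continuation. We identify a function of one variable with a function of the direction under discussion.

For a frame $e$, let $\mathcal M(e)$ be the field generated by the $\mathcal M(\ell)$, $\ell\in e$. It is the fraction field of their tensor product. We often use the Wronskian criterion: functions are linearly independent over $\mathcal M(\ell)$ if and only if some determinant of their derivatives along $\ker\ell$ is not identically zero. Write $\tau_ah=h(\cdot+a)$ and $\Delta_a=\tau_a-1$.

A *flow* is a holomorphic homomorphism $\gamma:\mathbb C\to G$ with Zariski-dense image in a connected commutative algebraic group. We identify a rational function $R\in\mathbb C(G)$ with $R\circ\gamma$. Any two flows are quotients of a third, obtained by taking a closure in the product. Define three classes:

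- $\mathcal A$ is the union of the fields $\mathbb C(G)$. It is a differential field containing $\mathcal P$, invariant under affine changes of variable.
- $\mathcal L$ is the $\mathcal A$-vector space of functions satisfying a nontrivial homogeneous linear differential equation over $\mathcal A$.
- $\mathcal D$ is the field of functions $h$ for which $\mathbb C(h,h',\dots)$ has finite transcendence degree. It contains $\mathcal L$.

Similarly, let $\mathbb A$ be the union of the fields $\mathbb C(H)$ over Zariski-dense homomorphisms $\eta:\mathbb C^d\to H$. Splitting $\eta$ along the coordinates of any frame $e$ shows that $\mathbb A$ is generated by the copies of $\mathcal A$ in the directions of $e$. In particular, $\mathbb A\subset\mathcal M(e)$. By density, no divisor of $H$ is invariant under $\eta(\mathbb C^d)$. Hence $\eta$ is transverse to every prime divisor at its general point. The same holds for flows.

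We use the following published results.

**(F1)** Suppose that an irreducible variety has a commutative, associative rational law $m$, and that $(x,y)\mapsto(m(x,y),y)$ is birational. Then the variety with its law is birational to an algebraic group (Weil, 1955).

**(F2)** A connected commutative complex algebraic group $G$ is an extension of an abelian variety $A=\mathbb C^g/\Lambda$ by $\mathbb G_a^p\times\mathbb G_m^q$. The extension is Zariski-locally trivial, and $\operatorname{Ext}(G,\mathbb G_a)$ is finite-dimensional (Serre, 1988, Chapters III and VII). Consequently, every divisor of $G$ is a principal divisor plus a pullback from $A$.

**(F3)** A regular function without zeros on $G$ is a constant times a character (Rosenlicht, 1961). A connected finite étale Galois cover of $G$ is an isogeny of algebraic groups (Brion and Szamuely, 2013).

**(F4)** A *theta function* of $A$ is a nonzero meromorphic function $\vartheta$ on $\mathbb C^g$ such that $\vartheta(z+\lambda)/\vartheta(z)$ is the exponential of an affine function for each $\lambda\in\Lambda$. Every divisor of $A$ is the divisor of a theta function. Every theta function is the exponential of a polynomial of degree at most two, times a ratio of linear combinations of classical theta series with characteristics (Birkenhake and Lange, 2004, Chapters 2 and 3).

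**(F5)** Picard–Vessiot extensions of a field with commuting derivations and constants $\mathbb C$ are unique up to isomorphism. They have linear algebraic Galois groups and satisfy the Galois correspondence. For an ordinary such extension, each algebraic homomorphism $\alpha$ from the group to $\mathbb G_a$ has the form $\alpha(\sigma)=\sigma u-u$ for some $u$ in the extension (van der Put and Singer, 2003, Chapter 1 and Appendix D).

### S1.2 Lemmas on the field $\mathcal A$

The first lemma is a form of the classical passage from an addition theorem to an algebraic group.

**Lemma S1.** *If $\ell\notin e$, then $\mathcal M(\ell)\cap\mathcal M(e)=\mathcal A$.*

*Proof.* One inclusion follows from $\mathbb A\subset\mathcal M(e)$. For the other, let $h(\ell)\in\mathcal M(e)$. At least two coordinates of $\ell$ in the basis $e$ are nonzero. Freeze the other variables at generic values and change variables affinely. Near the origin we obtain
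$$h(x+y)\sum_jc_j(x)d_j(y)=\sum_ja_j(x)b_j(y),$$
with the $d_j$ linearly independent and the $c_j$ not all zero.

Put $\mathcal K=\mathbb C(h,h',\dots)$. Laurent expansion in $y$ turns the identity into a linear system over $\mathcal K$ for $(a_j,c_j)$. We may therefore take $a_j,c_j\in\mathcal K$, still with $c\ne0$. The expansion then shows that these finitely many elements generate $\mathcal K$.

Rewrite the sum so that the $c_j$ are linearly independent, and repeat the argument in $x$. This lets us take $b_j,d_j\in\mathcal K$. With subscripts indicating the argument, differentiation gives $\mathcal K_{x+y}\subset\mathcal K_x\mathcal K_y$. This inclusion defines a commutative, associative rational law on a variety with function field $\mathcal K$.

Both substitutions $x\mapsto x\pm y$ preserve $\mathcal K_x\mathcal M(y)$, and they are mutually inverse. So the map in (F1) is birational after extending scalars from $\mathcal K_y$ to $\mathcal M(y)$, and hence is birational. Thus $\mathcal K=\mathbb C(G)$ for a connected commutative group $G$.

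The functions in $\mathcal K$ define a holomorphic map $\gamma$ from a punctured disc to $G$, with dense image and $\gamma(x+y)=\gamma(x)+\gamma(y)$. Its logarithmic derivative is constant, so it extends to a flow. ∎

**Lemma S2.** *We have $\mathcal A\subset\mathcal R$. Along any flow, theta functions of its abelian quotient also restrict to elements of $\mathcal R$.*

*Proof.* Regard all functions as functions on $\operatorname{Lie}G$. The flow lies in no divisor. By (F4), theta functions and their logarithmic partial derivatives therefore restrict to elements of $\mathcal R$. This covers $\mathbb C(A)$.

By (F2), $\mathbb C(G)$ is generated over $\mathbb C(A)$ by fibre coordinates. A $\mathbb G_m$-coordinate is the exponential of a linear form times a function on $\mathbb C^g$ that is multiplied by constants under $\Lambda$. That function is a theta function.

A $\mathbb G_a$-coordinate is a linear form plus a function $\zeta$ on $\mathbb C^g$ that changes by constants under $\Lambda$. Let $\vartheta$ be a theta function of an ample divisor. Since its Hermitian form is nondegenerate, the increments of the $2g$ functions $z_k$ and $\partial_k\vartheta/\vartheta$ span $\operatorname{Hom}(\Lambda,\mathbb C)$. Hence $\zeta$ is a linear combination of them plus an element of $\mathbb C(A)$. ∎

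**Lemma S3.** *Let $\theta\neq0$. If $\theta'/\theta\in\mathcal A$ and $\tau_a\theta/\theta\in\mathcal A$ for all small $a$, then $\theta\in\mathcal R$.*

*Proof.* Write $\theta'/\theta=R\in\mathbb C(G)$, and let $\partial$ be the vector field of the flow. No divisor is invariant, so we can choose a small $a$ for which $R$ and $\tau_aR$ have no common polar component. Enlarge $G$ so that $S=\tau_a\theta/\theta\in\mathbb C(G)$. Then
$$\tau_aR=R+\partial S/S .$$

By (F2) and (F4), there is a product $\vartheta$ of a rational function and a theta function with divisor $-\sum_D\operatorname{ord}_D(S)D$, where $D$ ranges over the polar components of $R$. Along each such $D$, both $R+\partial S/S$ and $\partial\vartheta/\vartheta+\partial S/S$ are regular. Thus $R_0=R-\partial\vartheta/\vartheta$ is entire on $\operatorname{Lie}G$.

The derivative $\partial R_0$ is rational on $G$, hence regular. Its translates span a finite-dimensional space, so it restricts to an exponential polynomial. Therefore $\theta_0=\theta/\vartheta$ satisfies $\theta_0'/\theta_0=p\in\mathcal P$.

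If $h$ is the quotient of two translates of a theta function, then $h(z+z')/\{h(z)h(z')\}$ is rational on $A\times A$. By Lemma S1, $h$ restricts to an element of $\mathcal A$. Hence $S_b=\tau_b\theta_0/\theta_0\in\mathcal A$ for all small $b$.

Choose a flow on which $S_b$ is rational and $\Delta_bp$ is regular. Since $\partial S_b/S_b=\Delta_bp$, transversality shows that $S_b$ has neither zeros nor poles. By (F3), $\Delta_bp$ is constant. So $p$ is affine, and Lemma S2 gives $\theta=\theta_0\vartheta\in\mathcal R$. ∎

**Lemma S4.** *If $\ell_1,\dots,\ell_r$ are different directions and $\sum_iu_i(\ell_i)\in\mathbb A$, then every $u_i$ lies in $\mathcal A$.*

*Proof.* For a flow $G$, let $J(G)$ be the space of functions $h$ with $\Delta_ah\in\mathbb C(G)$ for all small $a$. We claim that $J(G)$ lies in the function field of a single flow.

Let $h\in J(G)$. The field $\mathbb C(G)(h)$ contains the small translates of $h$. It is the fraction field of an algebra with an at most countable basis $m_1,m_2,\dots$. So for some $n$ and uncountably many $a$, the $2n$ functions $m_j(x)h(x+a)$ and $m_j(x)$, $j\le n$, are linearly dependent. Their Wronskian in $x$ then vanishes identically in $(x,a)$, so they are dependent over $\mathcal M(a)$. Lemma S1 gives $h\in\mathcal A$.

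Now take finitely many elements of $J(G)$, and a flow $G'\to G$ on which they are rational. Let $N$ be the kernel. For $h$ in their span and $\nu\in N$, the function $h(\cdot+\nu)-h$ is invariant under the flow, so it is a constant $c_h(\nu)$. We have $c_h\in\operatorname{Hom}(N,\mathbb G_a)$, and $c_h=0$ only if $h\in\mathbb C(G)$. Consider the exact sequence
$$\operatorname{Hom}(G',\mathbb G_a)\to\operatorname{Hom}(N,\mathbb G_a)\to\operatorname{Ext}(G,\mathbb G_a).$$
Its first term has dimension at most one, by density. By (F2), $J(G)/\mathbb C(G)$ is finite-dimensional, which proves the claim.

Suppose now that $\sum_iu_i(\ell_i)\in\mathbb C(H)$. For each $i\ge2$, take a difference along a small vector of $\ker\ell_i$ at which $\ell_1=a_i$. This leaves
$$\Delta_{a_2}\cdots\Delta_{a_r}u_1\in\mathbb C(H)\cap\mathcal M(\ell_1)=\mathbb C(G),$$
where $G$ is the quotient of $H$ by the closure of $\eta(\ker\ell_1)$. Applying the claim $r-1$ times gives $u_1\in\mathcal A$. The other $u_i$ follow by symmetry. ∎

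### S1.3 Coordinates in one direction

Fix a direction $\ell$, and let $e_1,\dots,e_m$ be the frames in (1) that contain it. Put
$$\Phi=\sum_{j=1}^mF_{e_j},\qquad C_j=\bigotimes_{\ell'\in e_j\setminus\{\ell\}}\mathcal M(\ell').$$
Regard the $C_j$ as spaces of functions, and write $C_{<j}=\sum_{i<j}C_i$ and $C=\sum_jC_j$. A product such as $\mathcal LC$ denotes finite sums of products.

Choose $\mathcal B_j\subset C_j$ successively, so that $\mathcal B_1\cup\dots\cup\mathcal B_j$ is a basis over $\mathcal M(\ell)$ of the span of $C_1,\dots,C_j$. We call $\mathcal B=\bigcup_j\mathcal B_j$ an *adapted basis*. Its elements can be chosen to be products.

**Lemma S5.** *In an adapted basis, every $c\in C_j$ has all its coordinates in $\mathcal P$, and its coordinates on $\mathcal B_j$ are constants. The same holds if the spaces $C_j$ are formed from factors in $\mathcal D$ only.*

*Proof.* Use induction on $j$. Let $\partial$ be differentiation in $\ell$ with the other coordinates of $e_j$ fixed. It kills $C_j$ and preserves every $C_i$. Applying it to $c=\sum_bu_bb$ gives
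$$0=\sum_bu_b'\,b+\sum_{i<j}\sum_{b\in\mathcal B_i}u_b\,\partial b .$$
Hence $u_b'=0$ for $b\in\mathcal B_j$.

For $i<j$, let $\mathbf u_i$ be the finite vector of nonzero coordinates on $\mathcal B_i$. By the induction hypothesis, $\mathbf u_i'=M_i\mathbf u_i+\mathbf w_i$. Here $M_i$ is a constant matrix, and $\mathbf w_i$ is a $\mathcal P$-linear expression in the $\mathbf u_{i'}$ with $i'>i$. Downward induction on $i$ shows that all entries lie in $\mathcal P$. ∎

The use of auxiliary derivations in the next lemma is in the spirit of Ax (1971).

**Lemma S6.** *If all factors in (1) lie in $\mathcal D$, then $\Phi\in\mathcal LC$ on a smaller ball.*

*Proof.* Throughout this proof, all factors are taken in $\mathcal D$. Use induction on the number of frames not containing $\ell$. If there are none, $\Phi=0$. Otherwise fix one such frame $e^*$.

Consider all expressions, on all smaller balls, of the form
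$$\Phi=\sum_{s=1}^nh_s(\ell)c_s+\Phi_1+\Phi_2,\qquad c_s\in C_j,\quad\Phi_1\in\mathcal DC_{<j},\quad\Phi_2\in\mathcal LC.\tag{2}$$
Choose $(j,n)$ lexicographically minimal. If $n=0$, then $j=1$ and we are done. Suppose that $n\ge1$.

On every smaller ball, the $c_s$ are independent over $\mathcal M(\ell)$ modulo the span of $C_{<j}$. Otherwise Lemma S5 would put a nontrivial constant combination of them in $\mathcal PC_{<j}$, and $n$ could be lowered.

Let $B=\mathcal M(e^*)$. Let $E$ be the differential field generated over $B$ by all factors in (1) and (2). It has finite transcendence degree over $B$. So the $B$-linear derivations from $E$ to the meromorphic functions form a finite-dimensional space over the meromorphic functions.

The maps $\delta\mapsto\partial_k\delta-\delta\partial_k$, $k=1,\dots,d$, define a connection on this space. It is flat because the partial derivatives commute. On a smaller ball that avoids its singularities, there is therefore a basis of derivations commuting with all $\partial_k$. An element of $E$ killed by this basis is algebraic over $B$.

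Let $\delta$ be a member of the basis. It has three properties:

- It sends functions of a direction to functions of the same direction.
- It preserves $\mathcal D$, since the $\delta(f^{(k)})$ span a finite-dimensional space over $\mathbb C(f,f',\dots)$ when $f\in\mathcal D$.
- It preserves $\mathcal L$, since it kills $\mathbb A\subset B$.

Applying $\delta$ to (1) gives an equation of the same kind in which $F_{e^*}$ has disappeared. By induction, $\delta\Phi\in\mathcal LC$ after further shrinking.

Choose an adapted basis with $c_1,\dots,c_n\in\mathcal B_j$. Apply $\delta$ to (2) and read off the coordinate of $c_s$. Lemma S5 gives
$$\delta h_s\in V+\mathcal L,\qquad V=\operatorname{span}_{\mathbb C}(h_1,\dots,h_n).$$
Only finitely many elements of $\mathcal L$ occur here. Let $\Pi\ne0$ be a linear differential operator over $\mathcal A$ that kills all of them. Then $W=\Pi V$ is stable under every $\delta$.

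Let $\Pi_1$ be the monic operator of order $\dim W$ with kernel $W$. Its coefficients are ratios of determinants of derivatives, so they lie in $E\cap\mathcal M(\ell)$. Applying $\delta$ to these coefficients gives an operator of lower order that kills $W$, hence the zero operator. The coefficients are thus algebraic over $B$.

Differentiating their minimal polynomials along $\ker\ell$ shows that they are algebraic over $B\cap\mathcal M(\ell)$, which is $\mathcal A$ by Lemma S1. Since $\Pi_1\Pi h_s=0$, the derivatives of $h_s$ span a finite-dimensional space over a finite extension of $\mathcal A$, and so over $\mathcal A$. Thus $h_s\in\mathcal L$. The first sum in (2) can be absorbed into $\Phi_2$, contradicting minimality. ∎

### S1.4 The key lemma

**Lemma S7.** *The coordinates of $\Phi$ in an adapted basis of products lie in $\mathcal R$.*

*Proof.* Write $\Phi=\sum_bh_bb$ and expand the other terms of (1). This gives an identity
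$$\sum_k\ \prod_{\ell_i\in e(k)}f_{ki}(\ell_i)=0,\tag{3}$$
where $\ell_1=\ell,\ell_2,\dots,\ell_r$ are the directions involved. The *cofactor* of $f_{ki}$ is the product of the other factors in its term. The factors in direction $\ell_1$ are the $h_b$, and their cofactors are independent over $\mathcal M(\ell_1)$.

**Step 1: making the identity rigid.** Call a factor *free* if it is not a polynomial. We arrange that, for each $i$, the cofactors of the free factors in direction $\ell_i$ are independent over $\mathcal M(\ell_i)$. We do this without changing the $h_b$ or losing the independence of their cofactors.

Suppose that for some $i\ne1$ these cofactors satisfy $\sum_ku_k(\ell_i)c_k=0$, with $u_{k_0}=1$. Choose a point $z_0$ where all functions are holomorphic and a Wronskian of the $\ell_1$-cofactors is nonzero. Let $q$ be a Taylor polynomial of $f_{k_0i}$ at $\ell_i(z_0)$. Replace each free $f_{ki}$ by
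$$f_{ki}+(q-f_{k_0i})u_k .$$
Identity (3) persists. If $q$ has high enough order, the Wronskian at $z_0$ is unchanged. The number of free factors drops, so the process terminates.

Now differentiate (3) along $\ker\ell_i$ and use Cramer's rule. This gives:

> **(∗)** Each factor lies in the differential field generated over $\mathbb C(z_1,\dots,z_d)$ by the factors in the other directions.

**Step 2: all factors lie in $\mathcal L$.** Let $f$ be a factor in direction $\ell_i$. For a set $I$ of other indices, let $B_I$ be generated over $\mathbb C(z_1,\dots,z_d)$ by the $\mathcal M(\ell_j)$, $j\in I$. Suppose that the derivatives of $f$ have finite transcendence degree over $B_I$, and let $j\in I$.

An algebraic relation among these derivatives has coefficients in some $B'=B_{I\setminus\{j\}}(w_1,\dots,w_n)$ with $w_s\in\mathcal M(\ell_j)$. Choose $v$ with $\ell_j(v)=0$ and $\ell_i(v)=1$. Differentiation along $v$ preserves $B'$ and acts on $f$ as the ordinary derivative. So the derivatives of $f$ have finite transcendence degree over $B'$, and hence over $B_{I\setminus\{j\}}$. Starting from (∗) and removing indices one at a time gives $f\in\mathcal D$.

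Apply Lemma S6 to (3) in direction $\ell_i$. The sum of the terms containing $\ell_i$ has its coordinates in $\mathcal L$. The cofactors of the free factors are independent, and all cofactors have coordinates in $\mathcal P\subset\mathcal A$. Solving the resulting linear system over $\mathcal A$ puts the free factors in $\mathcal L$.

**Step 3: the Galois groups are nilpotent.** Shrink the ball so that the differential equations have full sets of solutions. Let $L_i\subset\mathcal M(\ell_i)$ be the smallest Picard–Vessiot extension of $\mathcal A$ containing the factors in direction $\ell_i$, and let $\Gamma_i$ be its group. The field $\mathbb AL_1\cdots L_r$ is a Picard–Vessiot extension of $\mathbb A$. Its group $\Gamma$ is a closed subgroup of $\prod_i\Gamma_i$.

The projection $\Gamma\to\Gamma_i\times\Gamma_j$ is onto for $i\ne j$. To see this, complete $\ell_i,\ell_j$ to a frame. Then $\mathbb AL_iL_j$ is the fraction field of $L_i\otimes L_j\otimes\mathcal A^{\otimes(d-2)}$. Every pair of automorphisms acts on this field, and extends by (F5).

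Suppose that an element of $\Gamma$ is trivial outside coordinate $i$. By (∗), it and all its conjugates fix the factors in direction $\ell_i$. The conjugates of those factors generate $L_i$ as a differential field over $\mathcal A$. Hence:

> **(∗∗)** An element of $\Gamma$ that is trivial in all but one coordinate is trivial.

We now use a standard commutator argument for subdirect products (see Bridson et al., 2013). Given $\sigma_2,\dots,\sigma_r\in\Gamma_1$, lift each $\sigma_j$ to an element of $\Gamma$ that is trivial in coordinate $j$. The iterated commutator of the lifts is trivial in coordinates $2,\dots,r$, and so is trivial. Thus $\Gamma_1$ is nilpotent, and by symmetry so is every $\Gamma_i$.

**Step 4: the groups are connected.** Suppose that $\Gamma_1$ is not connected. Its finite nilpotent group of components has a cyclic quotient of order $m>1$. By Kummer theory, there is $u\in L_1\setminus\mathcal A$ with $u^m=R\in\mathcal A$.

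By (∗∗), $u\in\mathbb AL_2\cdots L_r$. Choose $\eta:\mathbb C^d\to H$ large enough that two things hold. The field $\mathbb C(H)$ contains $R$ and the coefficients of the equations defining $L_2,\dots,L_r$. The function $u$ lies in the Picard–Vessiot extension $L'$ of $\mathbb C(H)$ generated by their solutions.

Let $D$ be a component of the divisor of $R$. It is invariant under $\eta(\ker\ell_1)$. The polar components of the coefficients for $L_j$ are invariant under $\eta(\ker\ell_j)$. For $j\neq1$, no divisor has both invariances. So the equations for $L_2,\dots,L_r$ are regular at a general point $x\in D$.

Embed $\mathbb C(H)$ into the meromorphic germs at $0\in\mathbb C^d$ by $S\mapsto S(x+\eta(\cdot))$. The transported equations have full sets of holomorphic solutions. By uniqueness in (F5), the embedding extends to $L'$. Thus $R(x+\eta(\cdot))$ is the $m$th power of a meromorphic germ. Transversality gives $m\mid\operatorname{ord}_DR$.

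Adjoining $R^{1/m}$ therefore defines a connected étale Galois cover of $H$. By (F3), the cover is an algebraic group. It is commutative because it has the same Lie algebra as $H$, and $\eta$ lifts to it with dense image. Hence $u\in\mathbb A\cap\mathcal M(\ell_1)=\mathcal A$, a contradiction. The same argument applies to every $\Gamma_i$.

**Step 5: the groups are tori.** A connected nilpotent linear algebraic group is the direct product of a torus and a unipotent group. Write $\Gamma_i=T_i\times U_i$.

Suppose that the image of $\Gamma$ in $\prod_iU_i$ is a proper subgroup. A proper closed subgroup of a unipotent group lies in the kernel of a nonzero homomorphism to $\mathbb G_a$. Write this homomorphism as $\sum_i\alpha_i$. By (F5), choose $u_i\in L_i$ with $\sigma u_i-u_i=\alpha_i(\sigma)$. Then $\sum_iu_i(\ell_i)$ is $\Gamma$-invariant, so it lies in $\mathbb A$. Lemma S4 forces every $\alpha_i$ to vanish, a contradiction.

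So $\Gamma$ maps onto $\prod_iU_i$. It contains the unipotent parts of its elements, and hence contains $\prod_iU_i$. By (∗∗), each $U_i$ is trivial.

**Step 6: the characters.** Each factor in direction $\ell_i$ lies in a finite-dimensional representation of the torus $\Gamma_i$, so it is a sum of eigenvectors. An eigenvector $\theta$ satisfies $\theta'/\theta\in\mathcal A$, and its character determines it up to a factor in $\mathcal A$. Let $\mathcal X$ be the group of characters of $\Gamma_1$ whose eigenvectors satisfy $\tau_a\theta/\theta\in\mathcal A$ for all small $a$.

Expand (3) into products of eigenvectors. The *first character* of such a product is the character of its $\ell_1$-factor, or the trivial character if it has no such factor. We claim that two products with the same $\Gamma$-character have first characters that agree modulo $\mathcal X$.

Let their frames be $e$ and $e'$. We may assume $\ell_1\in e$. Their ratio is some $S\in\mathbb A$, so
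$$\theta(\ell_1)\,c=S\,c'.$$
Here $\theta$ is the ratio of the $\ell_1$-factors, and $c,c'$ are the products of the other factors.

Translate $\ell_1$ by $a$ while keeping the other coordinates of $e$ fixed, and divide by the original identity. The factor $c$ cancels. Thus $\tau_a\theta/\theta\in\mathcal M(e'')$, where $e''$ is any frame that contains $e'\setminus\{\ell_1\}$ but not $\ell_1$. Lemma S1 proves the claim.

Eigenvectors with different $\Gamma$-characters are linearly independent. By the claim, the products whose first character lies outside $\mathcal X$ therefore sum to zero. This sum is $\sum_bh_b^\circ c_b$, where $c_b$ is the cofactor of $h_b$, and $h_b^\circ$ is the part of $h_b$ with characters outside $\mathcal X$. The $c_b$ are independent over $\mathcal M(\ell_1)$, so $h_b^\circ=0$. Lemma S3 now gives $h_b\in\mathcal R$. ∎

### S1.5 Proof of Theorem 2.4

For each direction $\ell$, choose an $\mathcal R$-linear projection $\pi_\ell$ of $\mathcal M(\ell)$ with kernel $\mathcal R$. By Lemma S5, the coordinates of $\Phi$ are $\mathcal P$-linear combinations of the $\ell$-factors. By Lemma S7, $\pi_\ell$ kills these coordinates. Hence
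$$\sum_{e'\ni\ell}\pi_\ell F_{e'}=0,$$
where $\pi_\ell$ acts on the $\ell$-factor. This is again an equation of the form (1).

Apply this operation successively for all $\ell\in e\setminus\{\ell_0\}$. Only frames containing these $d-1$ directions remain. Use the directions as coordinates $x\in\mathbb C^{d-1}$, and put $y=\ell_0$. The equation becomes
$$\sum_jG_j=0,\qquad G_j=\sum_sa_{js}(x)\,h_{js}(y-\beta_j\cdot x),$$
with distinct vectors $\beta_j$. The term $G_1$, with $\beta_1=0$, is the projection of $F_e$. Take the $a_{1s}$ linearly independent. It remains to show that every $h_{1s}$ lies in $\mathcal P$.

Choose $v$ with $\beta_j\cdot v\ne0$ for all $j\ne1$. The derivation $\partial_v+(\beta_j\cdot v)\partial_y$ kills functions of $y-\beta_j\cdot x$. So some monic polynomial in it, with coefficients meromorphic in $x$, kills $G_j$. Such operators preserve the form of every other term.

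Eliminating the terms with $j\neq1$ one at a time, and rescaling, gives
$$\Big(\partial_y^n+\sum_{q<n}\Pi_q\,\partial_y^q\Big)G_1=0,$$
where the $\Pi_q$ are differential operators in $x$. Apply linear functionals in $x$ that are dual to the $a_{1s}$. The vector $\mathbf h=(h_{1s})$ then satisfies $\mathbf h^{(n)}=\sum_{q<n}M_q\mathbf h^{(q)}$ with constant matrices $M_q$. Its entries are therefore exponential polynomials. ∎

### S1.6 Proofs of Theorem 2.1 and Corollary 2.2

In any representation of $P$, all sources are atomless, since an atom would put mass on a hyperplane. By positivity, every component has a finite Laplace transform on the given open set. That transform is $\prod_j\phi_j(\langle a_j,\xi\rangle)$, where $\phi_j(t)=\mathbb Ee^{tS_j}$. All these factors are holomorphic on a common complex ball.

We use one observation: *an atomless signed measure whose absolutely convergent Laplace transform lies in $\mathcal P$ is zero.* Indeed, the transform is bounded on a vertical line, so it is a trigonometric polynomial there. The exponentially tilted measure then has finite support, and hence vanishes.

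Subtract the transforms of two representations and group the terms by frame. This gives (1). Let the chosen component have frame $e$, weight $p$ and source transforms $\phi_j$.

(a) If the second representation does not use $e$, then $F_e=p\bigotimes_j\phi_j$. No $\phi_j$ lies in $\mathcal P$. By Theorem 2.4, at least two lie in $\mathcal R$, contrary to the assumption.

(b) By (a), the second reduced representation uses $e$ exactly once. Thus
$$F_e=p\bigotimes_j\phi_j-\tilde p\bigotimes_j\tilde\phi_j .$$
Apply Theorem 2.4 with the $j$th direction as $\ell_0$. The two pure tensors have the same nonzero image, so $\tilde\phi_j-c_j\phi_j\in\mathcal P$ for some constant $c_j$. Applying the observation to real and imaginary parts, the two source laws are proportional, and hence equal. This holds for every $j$, and then $\tilde p=p$.

If no source is exceptional, the identified weights already sum to one, so no further component is possible. ∎

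For Corollary 2.2, the frame of class $k$ is $\{\mathbb R(1,b_k),\mathbb R(0,1)\}$. The frame of a regression of $X$ on $Y$ contains $\mathbb R(1,0)$. These frames differ when $b_k\ne0$, so part (a) applies. ∎

### S1.7 Proof of Theorem 2.3

Subtract the two representations. In orthonormal coordinates $(u,v)$ for the frame $e$, write the contribution of that frame as $\Delta_e=\sum_s\mu_s\otimes\nu_s$, with both families linearly independent. These measures are linear combinations of source laws. Let $T(x)$ be the sum of their total variations outside $[-x,x]$, taken over all frames.

Choose bounded, compactly supported functions $\chi_s$ dual to the $\nu_s$. For every Borel set $A$,
$$\mu_s(A)=-\sum_{e'\ne e}\int\mathbf 1_A(u)\chi_s(v)\,d\Delta_{e'} .$$
The frame $e'$ is rotated from $e$ by an angle $\omega$ with $|\cos\omega|+|\sin\omega|>1$. Put $\alpha=|\cos\omega|/(|\cos\omega|+|\sin\omega|)$. For large $x$, if $|u|>x$ and $\chi_s(v)\neq0$, the two $e'$-coordinates exceed $\alpha x$ and $(1-\alpha)x$ in absolute value. The same reasoning applies to the $\nu_s$. Hence, for large $x$,
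$$T(x)\le c\max_\alpha T(\alpha x)\,T\big((1-\alpha)x\big),$$
where $\alpha$ ranges over a finite subset of some interval $[\kappa,1-\kappa]$ with $\kappa>0$.

Choose $x_1$ large, with $cT(\kappa x_1)\le e^{-1}$. Then $cT(x)\le e^{-x/x_1}$ on $[\kappa x_1,x_1]$. Induction extends this bound to $[\kappa x_1,(1-\kappa)^{-n}x_1]$ for every $n$. So all the $\mu_s$ and $\nu_s$ have Laplace transforms near zero.

By the observation in Section S1.6, each of the two families of transforms is independent modulo $\mathcal P$. Theorem 2.4 therefore puts all of them in $\mathcal R$.

If $\Delta_e=p\,\mu\otimes\nu$, both sources are exceptional, which proves (a). Suppose instead that $\Delta_e=p\,\mu\otimes\nu-\tilde p\,\tilde\mu\otimes\tilde\nu\ne0$. If $\tilde\nu\ne\nu$, then $\mu$ lies in the span of the $\mu_s$. If $\tilde\nu=\nu$, then $\nu$ lies in the span of the $\nu_s$. In either case a source is exceptional, which proves (b). ∎

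### S1.8 Proof of Theorem 3.1

A finite moment of order above two gives $W_2(P_n,P)=O_P(n^{-c})$ for some $c>0$ (Fournier and Guillin, 2015). With probability tending to one, therefore, $\widehat K\le K$ and the fitted law is within $2/\log n$ of $P$. It suffices to study deterministic laws $Q_n\to P$ in $W_2$, each with a representation having at most $K$ components.

From any subsequence, extract one along which the number of components is constant and the weights and unit frame vectors converge. A component whose weight has a positive limit is bounded by a constant multiple of $Q_n$. Its second moments are thus uniformly integrable, and we may assume that it converges in $W_2$.

The source variances of this component sum to the trace of its covariance matrix. So its centered sources are tight, and we may assume that they converge in law. The limit is a translate of a linear image of independent sources. The limiting frame vectors form a basis, since $P$ gives no mass to hyperplanes.

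We obtain a representation of $P$ with at most $K$ components. By Theorem 2.1(a), it uses all $K$ true frames. It therefore has exactly $K$ components and is reduced. By Theorem 2.1(b), it is the true representation.

Every subsequence has a further subsequence with this limit, which proves convergence up to relabeling. The true components have nonsingular covariance matrices, so the fitted correlations converge as well. ∎
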